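\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}

\title{Sharp Analysis of Regularized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized federated learning couples local models through a penalty with parameter $\lambda$. Loopless Local Gradient Descent solves the resulting problem by choosing at random between local steps and averaging steps. Liu and Zhou analyzed this method for $L$-smooth losses under a Polyak-{\L}ojasiewicz (PL) condition. We sharpen their results. The variance term of the iteration complexity is reduced by the factor $(1+\lambda/L)^2$, also relative to the optimal general bound for stochastic gradient descent, and the range of step sizes is enlarged. A lower bound with two-dimensional local models, valid for all deterministic step size sequences below a mild cap, matches the new variance term up to an absolute constant and the other terms up to logarithms. We also extend the necessary and sufficient condition for convergence from strongly convex losses to the non-convex PL setting, and reduce the variance term in the strongly convex setting by the factor $1+\lambda/L$.
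\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ machines train together while their data stay local \cite{mcmahan}. A single shared model may serve them poorly when the data are heterogeneous. Hanzely and Richt\'arik \cite{HR} therefore gave machine $i$ its own model $x_i\in\R^d$ and proposed to minimize
\begin{equation}\label{RFL}
F(x)=f(x)+\lambda\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x_i),\qquad \psi(x)=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2 .
\end{equation}
Here $f_i$ is an $L$-smooth local loss and $\bar x$ is the mean of the local models. Their algorithm, Loopless Local Gradient Descent (L2GD), is a stochastic gradient descent (SGD) method. It takes a gradient step on $\lambda\psi$ with probability $p$ and on $f$ otherwise. For strongly convex losses and a fixed step size, it converges linearly to a neighborhood of the solution.

Liu and Zhou \cite{LZ} allowed varying step sizes $\alpha_k$, called the resulting method L2GDV, and treated non-convex losses. Suppose that $F$ satisfies a Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$. For a fixed step size they proved
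\begin{equation}\label{old}
\E[F(x^{k+1})-F^*]\le(1-\mu\alpha)^k[F(x^1)-F^*]+\frac{9\alpha L_F\sigma_m^2}{\mu}
\qquad\text{if }\alpha\le\frac{\mu^2}{2\zeta L_F}.
\end{equation}
In this bound $L_F=(L+\lambda)/n$, $\zeta=\frac{(1+2p)L^2}{(1-p)n^2}+\frac{(3-2p)\lambda^2}{pn^2}$, and $\sigma_m^2$ bounds the gradient variance on the solution set. They derived rates for $\alpha_k=\alpha_1k^{-\theta}$ from the same one-step estimate. For strongly convex losses they also showed that, apart from degenerate cases, convergence in expectation is equivalent to
\begin{equation}\label{con}
\lim_{k\to\infty}\alpha_k=0,\qquad\sum_{k=1}^\infty\alpha_k=\infty .
\end{equation}

The general theory of SGD under the PL condition gives the same dependence on $L_F/\mu$. With tuned step sizes, the variance term after $K$ iterations is of order $L_F\sigma_m^2/(\mu^2K)$; see Khaled and Richt\'arik \cite[Theorem 3]{KR} and also \cite{LR}. Masiha, Kiyavash and Thiran \cite{MKT} and Ou and Wang \cite{OW} recently proved that this order is optimal for general stochastic gradient oracles. Their examples use specially designed noise in high dimension. They do not decide the question for L2GDV, whose noise is determined by the losses.

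Other work changes the algorithm. There are variance-reduced, proximal and accelerated methods for (\ref{RFL}) that converge linearly under strong convexity \cite{HR,HHHR}, and there is a compressed version of L2GD with a stationarity guarantee for non-convex losses \cite{BBDR}. We keep the algorithm as it is and ask for its true rate. The answer involves the ratio
\[
\rho=\frac{L}{L+\lambda},
\]
which is small when the local models are strongly coupled. Our contributions are as follows.

\begin{itemize}
\item Under the PL condition, we replace the variance term of (\ref{old}) by $O\big(\alpha\sigma_m^2(1+\rho^2L_F/\mu)\big)$. For fixed $p$ and small $\mu$, the admissible step size grows by a factor of order $(\lambda/L)^4$ if $\lambda\ge L$, and of order $(L/\lambda)^2$ if $\lambda\le L$.

\item With decaying step sizes, we obtain the variance term $O\big(\rho^2L_F\sigma_m^2/(\mu^2K)\big)$. This is smaller by the factor $\rho^2$ than the optimal rate for general oracles.

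\item We prove a matching lower bound for L2GDV for every ratio $\lambda/L$, already with $d=2$. It covers all deterministic step size sequences below a cap that does not involve $\mu$. In particular, when $\lambda$ and $L$ are comparable, the number of iterations can be cubic in the condition number even if $\sigma_m=0$.

\item We show that (\ref{con}) remains necessary and sufficient in the non-convex PL setting, under a non-degeneracy condition on the variance.

\item For strongly convex losses, we reduce the variance term in \cite{HR,LZ} by the factor $\rho$.
\end{itemize}

\section{Methodology}

\subsection{Problem statement}

Throughout, $0<\lambda<\infty$ and $0<p<1$. We write
\[
q=1-p,\qquad \ell=\frac Ln,\qquad \nu=\frac\lambda n,\qquad\text{so that}\qquad L_F=\ell+\nu,\qquad\rho=\frac{\ell}{L_F},\qquad\rho\nu\le\min\{\ell,\nu\}.
\]
Let $P$ be the orthogonal projection on $\R^{nd}$ given by $(Px)_i=x_i-\bar x$. Then
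\[
F(x)=f(x)+\frac\nu2\|Px\|^2 .
\]
We denote the minimum of $F$ by $F^*$, the set of minimizers by $\mathcal X^*$, and the error by $R(x)=F(x)-F^*$.

\subsection{Algorithm: L2GDV}

Fix an initial point $x^1$ and deterministic step sizes $\alpha_k>0$. Let $\xi_1,\xi_2,\dots$ be independent with $\Pr(\xi_k=1)=p$ and $\Pr(\xi_k=0)=q$. Put $a_k=\alpha_k/q$ and $b_k=\alpha_k/p$. The iteration is
\begin{equation}\label{alg}
x^{k+1}=x^k-\alpha_kG(x^k)=
\begin{cases}
x^k-a_k\nabla f(x^k)&\text{if }\xi_k=0\quad\text{(local step)},\\
x^k-b_k\nu Px^k&\text{if }\xi_k=1\quad\text{(averaging step)}.
\end{cases}
\end{equation}
The stochastic gradient $G(x)$ defined by this formula has mean $\nabla F(x)$. At $x\in\mathcal X^*$ we have $\nabla f(x)=-\nu Px$, so its variance there is
\[
\sigma_x^2=\frac{\nu^2\|Px\|^2}{pq}.
\]
As in \cite{LZ}, we put $\sigma_m^2=\sup_{x\in\mathcal X^*}\sigma_x^2$.

At a minimizer the noise lies in the range of $P$. These are the directions that the penalty contracts, at the rate $\nu$. The noise reaches the mean model only through the variation of $\nabla f$. Our estimates therefore contain two time scales, which we express through
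\[
T_k=\sum_{j=1}^k\alpha_j,\qquad S_k(\beta)=\sum_{j=1}^k\alpha_j^2e^{-\beta(T_k-T_j)} .
\]
We also write $R^k=R(x^k)$.

\section{Theoretical Results}

The non-convex results are proved in Appendix~\ref{appA} and the convex result in Appendix~\ref{appB}. A constant is called absolute if it depends on no parameter of the problem or of the algorithm. We have not optimized these constants.

\subsection{Convergence results in a non-convex situation}

\begin{assumption}\label{A1}
Each $\nabla f_i$ is $L$-Lipschitz, $\mathcal X^*\neq\emptyset$, and $\sigma_m<\infty$. For some $0<\mu\le\ell$, the PL condition $\|\nabla F(x)\|^2\ge2\mu R(x)$ holds for all $x$.
\end{assumption}

This is the setting of the non-convex proofs in \cite{LZ}, with the normalization $\mu\le\ell$. The normalization can be arranged by decreasing $\mu$. It is automatic when $\mathcal X^*$ is bounded, by (\ref{QG}) below applied along $\ker P$.

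\begin{theorem}\label{T1}
There are absolute constants $0<c_1\le1$ and $C_1\ge1$ with the following property. Under Assumption~\ref{A1}, suppose that
\begin{equation}\label{abar}
\alpha_k\le\bar\alpha:=c_1\min\left\{\frac q\ell,\ \frac p\nu,\ \frac{pq\,\mu^2}{\rho^2\nu^2(\mu+\rho^2L_F)}\right\}\qquad\text{for all }k.
\end{equation}
Then for every $k\in\mathbb N$,
\begin{equation}\label{main}
\E R^{k+1}\le C_1\Big\{e^{-\mu T_k}R^1+L_F\sigma_m^2\big[\rho^2S_k(\mu)+S_k(L_F/2)\big]\Big\}.
\end{equation}
In particular, a fixed step size $\alpha\le\bar\alpha$ gives
\begin{equation}\label{fixed}
\E R^{k+1}\le C_1e^{-\mu\alpha k}R^1+4C_1\alpha\sigma_m^2\Big(1+\frac{\rho^2L_F}{\mu}\Big).
\end{equation}
\end{theorem}

The coefficient of $\alpha\sigma_m^2$ in (\ref{old}) grows linearly with $\lambda$, whereas the one in (\ref{fixed}) decreases to a constant. The entry $p/\nu$ in (\ref{abar}) is used only when $\lambda>20L$. With this understood, (\ref{abar}) contains the range of step sizes in (\ref{old}) up to an absolute factor, because $\zeta\ge\ell^2/q+\nu^2/p$. Remark~\ref{rem:inf} gives a variant in which the noise is measured by function values, as in \cite{KR}.

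\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] Let $\alpha_k=\alpha_1k^{-\theta}$, where either $0<\theta<1$ and $\alpha_1>0$, or $\theta=1$ and $\mu\alpha_1\ge8$. Then
\[
\limsup_{k\to\infty}\frac{\E R^{k+1}}{\alpha_k}\le8C_1\sigma_m^2\Big(1+\frac{\rho^2L_F}\mu\Big).
\]
\item[(ii)] Let $K=3m$ with $m\in\mathbb N$, let $\alpha_1\le\bar\alpha$, and let
\[
\frac1{\alpha_k}=\frac1{\alpha_1}+\frac\mu8(k-m)_++\frac{L_F-\mu}8(k-2m)_+ .
\]
Then
\[
\E R^{K+1}\le C_1\Big\{e^{-\mu\alpha_1K/3}R^1+\frac{480\,\rho^2L_F\sigma_m^2}{\mu^2K}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) needs no upper bound on $\alpha_1$. This matters for $\theta=1$: the restriction in \cite[Theorem 2]{LZ} forces $\mu\alpha_1\le1/2$, which excludes the rate $1/k$. The schedule in (ii) adds a third phase to the two-phase schedules of \cite{Stich,KR}.

Take $\alpha_1=\bar\alpha$ in (ii) and use $2\rho^2\nu^2/\mu\le L_F(1+\rho^4\nu^2/\mu^2)$. It follows that an expected error $\varepsilon\le R^1$ is reached after
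\begin{equation}\label{complexity}
O\left(\frac{L_F}{\mu}\left[\Big(\frac1{pq}+\frac{\rho^4\nu^2}{pq\,\mu^2}\Big)\log\frac{2R^1}\varepsilon+\frac{\rho^2\sigma_m^2}{\mu\varepsilon}\right]\right)
\end{equation}
iterations. The same three terms appear in our lower bound.

\begin{theorem}\label{T3}
There is an absolute constant $c_2>0$ with the following property. Let $n$ be even, $d=2$, $L,\lambda,\Delta>0$, $\sigma\ge0$, $0<p<1$ and $0<\mu\le c_2\ell$. There exist $C^\infty$ losses satisfying Assumption~\ref{A1}, with a unique minimizer of $F$ and $\sigma_m\le\sigma$, and a point $x^1$ with $R^1=\Delta$, such that
\[
\E R^{K+1}\ge\frac\Delta{12}\qquad\text{whenever}\qquad
K\le c_2\frac{L_F}\mu\max\left\{\frac1{pq},\ \frac{\rho^4\nu^2}{pq\,\mu^2},\ \frac{\rho^2\sigma^2}{\mu\Delta}\right\}
\]
and the step sizes satisfy
\begin{equation}\label{cap}
\alpha_k\le\frac{c_2\,pq}{\nu+\ell\log(k+1)},\qquad k=1,\dots,K .
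\end{equation}
\end{theorem}

The losses do not depend on the step sizes, and the step sizes need not be monotone. Condition (\ref{cap}) holds for $\alpha_1k^{-\theta}$ when $\alpha_1$ is a small multiple of $\theta pq/L_F$. It also holds for the schedule in Theorem~\ref{T2}(ii) if $\alpha_1$ is lowered to the cap at $k=K$, which multiplies the first term of (\ref{complexity}) by at most $O(\log K)$. Take $\Delta=13\varepsilon$. Among the step sizes satisfying (\ref{cap}), the variance term of (\ref{complexity}) is then optimal up to an absolute constant, and the other terms are optimal up to logarithms. Remark~\ref{rem:fixed} draws the corresponding conclusion for (\ref{fixed}).

We next characterize convergence without convexity.

\begin{theorem}\label{T4}
Let Assumption~\ref{A1} hold. Then (\ref{con}) implies $\lim_{k\to\infty}\E R^k=0$. Conversely, $\lim_{k\to\infty}\E R^k=0$ implies (\ref{con}) if $\alpha_k\le p/\nu$ for all $k$ and one of the following holds:
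\begin{enumerate}
\item[(a)] $\sigma_x$ has the same positive value at all $x\in\mathcal X^*$;
\item[(b)] $\inf_{x\in\mathcal X^*}\sigma_x>0$, the step sizes are non-increasing, and all machines start from the same model.
\end{enumerate}
\end{theorem}

The bound $\alpha_k\le p/\nu$ says that an averaging step does not overshoot the mean. Case (a) covers every PL objective with a unique minimizer and positive variance. It therefore contains \cite[Theorem 3]{LZ}, without the hypothesis made there that $x^1$ is not the minimizer. Earlier criteria of the form (\ref{con}) for convex problems appear in \cite{LinZhou,LeiZhou}.

\subsection{Convergence results in a convex situation}

\begin{assumption}\label{A2}
Each $f_i$ has an $L$-Lipschitz gradient and is $n\mu$-strongly convex, where $\mu>0$.
\end{assumption}

With this scaling $f$ and $F$ are $\mu$-strongly convex, so Assumption~\ref{A1} holds with the same $\mu$. Let $x^*$ be the minimizer.

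\begin{theorem}\label{T5}
Under Assumption~\ref{A2}, if $\alpha_k\le\frac18\min\{q/\ell,\,p/\nu\}$ for all $k$, then
\[
\E\|x^{k+1}-x^*\|^2\le42\Big\{e^{-\mu T_k}\|x^1-x^*\|^2+\sigma_m^2\big[\rho S_k(\mu)+S_k(L_F/2)\big]\Big\}.
\]
The square bracket is at most $6\rho\alpha/\mu$ for a fixed step size $\alpha$.
\end{theorem}

The corresponding variance term in \cite{HR,LZ} is of order $\alpha\sigma_m^2/\mu$. We do not claim a lower bound in this situation.

\section{Conclusion}

The penalty in regularized FL creates the noise of L2GDV, but it also damps that noise. Taking both effects into account improves the variance term of the complexity by the factor $(1+\lambda/L)^2$ under the PL condition. Our lower bound shows that this factor is the right one. The step size criterion (\ref{con}) also holds beyond convexity. The lower bound concerns L2GDV with deterministic step sizes satisfying (\ref{cap}). We leave open whether the logarithm in (\ref{cap}) can be removed.

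\appendix
\section{Proof of Results in the Non-convex Situation}\label{appA}

We begin with a single iteration. In one-step estimates we omit the index $k$, mark updated quantities by $+$, and take expectations conditionally on the current point. Note that $qa=pb=\alpha$ and $a+b=\alpha/(pq)$. The gradients $\nabla f$ and $\nabla F$ are Lipschitz with constants $\ell$ and $L_F$. The PL condition implies the quadratic growth inequality \cite[Theorem 2 and Appendix A]{KNS}
\begin{equation}\label{QG}
R(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2 .
\end{equation}
Comparing $x$ with a nearest minimizer gives
\begin{equation}\label{noise1}
\nu^2\|Px\|^2\le2pq\sigma_m^2+\frac{4\nu^2}\mu R(x).
\end{equation}
Since $\nabla f(x)=\nabla F(x)-\nu Px$, we have
\[
\E\|G(x)\|^2=\frac{\|\nabla f(x)\|^2}q+\frac{\nu^2\|Px\|^2}p\le\frac2q\|\nabla F(x)\|^2+\frac{2\nu^2}{pq}\|Px\|^2 .
\]
The smoothness of $F$ now yields
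\[
\E R(x^+)\le R(x)-\alpha\Big(1-\frac{\alpha L_F}q\Big)\|\nabla F(x)\|^2+\frac{4L_F\nu^2\alpha^2}{pq\mu}R(x)+2L_F\alpha^2\sigma_m^2 .
\]
By the PL condition,
\begin{equation}\label{small}
\E R(x^+)\le(1-\mu\alpha)R(x)+2L_F\alpha^2\sigma_m^2\qquad\text{if }\alpha\le\min\Big\{\frac q{4L_F},\frac{pq\mu^2}{8L_F\nu^2}\Big\}.
\end{equation}
This estimate will be enough when $\nu\le20\ell$.

\subsection{General analysis for the non-convex situation}

For $\nu>20\ell$ we separate the mean model from the deviations around it. We combine a partially minimized objective with the distance to the inner minimizer. This is a standard device for two-time-scale methods; see, for example, \cite{LJJ}.

Let $u\in\ker P$. On the range of $P$, the function $v\mapsto F(u+v)$ is $(\nu-\ell)$-strongly convex and $L_F$-smooth. Its minimizer $v(u)$ satisfies $P\nabla f(u+v(u))=-\nu v(u)$. Subtracting two such equations gives
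\begin{equation}\label{lip}
\|v(u)-v(u')\|\le\frac\ell{\nu-\ell}\|u-u'\|\le\frac{2\ell}\nu\|u-u'\| .
\end{equation}
For a point $x$, define
\[
u=x-Px,\quad y=Px-v(u),\quad\Phi(u)=R(u+v(u)),\quad H=\nu\|y\|^2,\quad V=\Phi(u)+\frac{4\ell^2}{\nu^2}H .
\]
We have $\frac{\nu-\ell}2\|y\|^2\le R(x)-\Phi(u)\le\frac{\nu+\ell}2\|y\|^2$. Hence
\begin{equation}\label{equiv}
\tfrac13\max\{V,H\}\le R(x)\le V+H .
\end{equation}

\begin{lemma}\label{L1}
Let Assumption~\ref{A1} hold, let $\nu>20\ell$, and let
\[
\alpha\le\min\Big\{\frac q{8\ell},\ \frac p{8\nu},\ \frac{pq\mu^2}{320\,\ell^2(\mu+\ell^2/\nu)}\Big\}.
\]
Then
\[
\E V^+\le(1-\mu\alpha)V+\frac{16\ell^2}\nu\alpha^2\sigma_m^2,\qquad
\E H^+\le(1-\nu\alpha)H+\frac{\nu\alpha}2V+4\nu\alpha^2\sigma_m^2 .
\]
\end{lemma}

\begin{proof}
Put $D=\nabla F(u+v(u))\in\ker P$ and $g=\nu v(u)$. The penalty is invariant under translations by $h\in\ker P$, so
\begin{equation}\label{Phi}
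\Phi(u+h)\le R(u+h+v(u))\le\Phi(u)+\langle D,h\rangle+\frac\ell2\|h\|^2 .
\end{equation}
The PL condition, and (\ref{Phi}) with $h=-D/\ell$, give $2\mu\Phi(u)\le\|D\|^2\le2\ell\Phi(u)$.

Write $\nabla f(x)=D-g+\eta$, where $\|\eta\|\le\ell\|y\|$. A local step gives
\[
u^+=u-a\big(D+(I-P)\eta\big),\qquad y^+=y+a(g-z),\qquad z:=P\eta+\frac{v(u^+)-v(u)}a .
\]
By (\ref{lip}), $\|z\|\le2\ell\|y\|+\frac{2\ell}\nu\|D\|$. An averaging step leaves $u$ unchanged and gives $y^+=y-b(g+\nu y)$.

Apply (\ref{Phi}) to the local step. Since $a\ell\le\frac18$ and $\|D\|\|\eta\|\le\frac18\|D\|^2+2\|\eta\|^2$, we get
\begin{equation}\label{Phistep}
\E\Phi(u^+)\le\Phi(u)-\tfrac34\alpha\|D\|^2+3\alpha\ell^2\|y\|^2 .
\end{equation}
In the expansion of $\E\|y^+\|^2$, the two terms containing $\langle y,g\rangle$ to first order in $\alpha$ cancel. Thus
\begin{align*}
\E\|y^+\|^2&=(1-2\nu\alpha)\|y\|^2-2\alpha\langle y,z\rangle+\alpha a\|g-z\|^2+\alpha b\|g+\nu y\|^2\\
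&\le\Big(1-\frac32\nu\alpha\Big)\|y\|^2+\alpha\Big(\frac4\nu+2a\Big)\|z\|^2+\frac{2\alpha^2}{pq}\|g\|^2\\
&\le(1-\nu\alpha)\|y\|^2+\frac{4\alpha\ell}{\nu^2}\|D\|^2+\frac{2\alpha^2}{pq}\|g\|^2 .
\end{align*}
The second line uses $2\|y\|\|z\|\le\frac\nu4\|y\|^2+\frac4\nu\|z\|^2$ and $b\nu\le\frac18$. The third uses $\frac4\nu+2a\le\frac1{2\ell}$ and $4\ell\le\nu/5$.

Every minimizer has the form $u^*+v(u^*)$. Take one nearest to $u+v(u)$. By (\ref{QG}) and (\ref{lip}),
\begin{equation}\label{noise2}
\|g\|^2\le2pq\sigma_m^2+\frac{16\ell^2}\mu\Phi(u).
\end{equation}
Let $\gamma=32\alpha\ell^2/(pq\mu)$. The step size condition gives $\gamma\le\frac1{10}$ and $\gamma\ell^2/\nu\le\frac\mu{10}$. We have shown that
\begin{equation}\label{Hstep}
\E H^+\le(1-\nu\alpha)H+\frac{4\alpha\ell}\nu\|D\|^2+\nu\alpha\gamma\Phi(u)+4\nu\alpha^2\sigma_m^2 .
\end{equation}
Together with $\|D\|^2\le2\ell\Phi(u)$, this proves the second claim. Adding $4\ell^2/\nu^2$ times (\ref{Hstep}) to (\ref{Phistep}) gives
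\[
\E V^+\le V-\alpha\Big(\frac34-\frac{16\ell^3}{\nu^3}\Big)\|D\|^2+\frac25\mu\alpha\Phi(u)-\alpha\ell^2\|y\|^2+\frac{16\ell^2}\nu\alpha^2\sigma_m^2 .
\]
The first claim follows from $\|D\|^2\ge2\mu\Phi(u)$ and $\mu\le\nu/4$.
\end{proof}

\subsection{Deriving rates of convergence}

We need two elementary facts about sequences.

\begin{lemma}\label{L2}
Let $0<2\mu\le\nu$, $\nu\alpha_k\le1$ and $A,B\ge0$. Suppose that nonnegative numbers $V_k,H_k$ satisfy
\[
V_{k+1}\le(1-\mu\alpha_k)V_k+A\alpha_k^2,\qquad H_{k+1}\le(1-\nu\alpha_k)H_k+\tfrac12\nu\alpha_kV_k+B\alpha_k^2 .
\]
Then $V_{k+1}+H_{k+1}\le2e^{-\mu T_k}\max\{V_1,H_1\}+2AS_k(\mu)+BS_k(\nu)$.
\end{lemma}

\begin{proof}
Define $M_1=\max\{V_1,H_1\}$ and $M_{k+1}=(1-\mu\alpha_k)M_k+A\alpha_k^2$. Then $V_k\le M_k$ and $M_{k+1}\le e^{-\mu T_k}M_1+AS_k(\mu)$. Since $\mu\le\nu/2$,
\[
H_{k+1}-M_{k+1}\le(1-\nu\alpha_k)(H_k-M_k)+B\alpha_k^2 .
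\]
As $H_1\le M_1$, we get $H_{k+1}\le M_{k+1}+BS_k(\nu)$.
\end{proof}

\begin{lemma}\label{L3}
Let $\beta>0$ and $\beta\alpha_j\le1$ for $j\le k$. Then $S_k(\beta)\le\frac2\beta\max_{j\le k}\alpha_j$. If also $\alpha_j^{-1}-\alpha_{j-1}^{-1}\le\beta/4$ for $2\le j\le k$, then $S_k(\beta)\le4\alpha_k/\beta$.
\end{lemma}

\begin{proof}
The first bound follows by telescoping from $\alpha_j\le\frac2\beta(1-e^{-\beta\alpha_j})$. The second holds for $k=1$. For the induction step, use $e^{-\beta\alpha_k}\le(1-\beta\alpha_k/4)^2$ and $(1-\beta\alpha_k/4)\alpha_{k-1}\le\alpha_k$ to get
\[
S_k(\beta)=e^{-\beta\alpha_k}S_{k-1}(\beta)+\alpha_k^2\le\Big(1-\frac{\beta\alpha_k}4\Big)\frac{4\alpha_k}\beta+\alpha_k^2=\frac{4\alpha_k}\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Suppose first that $\nu\le20\ell$, so that $\rho\ge1/21$. For small $c_1$, (\ref{abar}) implies the condition in (\ref{small}). Iterating (\ref{small}) gives $\E R^{k+1}\le e^{-\mu T_k}R^1+2L_F\sigma_m^2S_k(\mu)$, and (\ref{main}) follows.

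Now let $\nu>20\ell$. Then $\ell\le\frac{21}{20}\rho\nu$ and $\ell^2/\nu\le\frac{21}{20}\rho^2L_F$. For small $c_1$, (\ref{abar}) therefore implies the condition of Lemma~\ref{L1}. Apply Lemma~\ref{L2} to the expectations of $V$ and $H$ and use (\ref{equiv}). The result is
\[
\E R^{k+1}\le6e^{-\mu T_k}R^1+\frac{32\ell^2}\nu\sigma_m^2S_k(\mu)+4\nu\sigma_m^2S_k(\nu).
\]
This implies (\ref{main}), because $L_F/2\le\nu\le L_F$ and $S_k$ is non-increasing in its argument.

In both cases $L_F\alpha_k\le1$, so (\ref{fixed}) follows from Lemma~\ref{L3}.
\end{proof}

\begin{remark}\label{rem:inf}
The variance enters the proof only through (\ref{noise1}) when $\nu\le20\ell$, and through (\ref{noise2}) otherwise. Suppose that $\Gamma=F^*-\inf f$ is finite. These inequalities can then be replaced by $\nu^2\|Px\|^2\le2\nu(\Gamma+R(x))$ and $\|g\|^2\le\|\nabla f(u+v(u))\|^2\le2\ell(\Gamma+\Phi(u))$. Hence Theorem~\ref{T1} also holds, with other absolute constants, when $\sigma_m^2$ is replaced by $\rho\nu\Gamma/(pq)$ and the factor $\rho^2\nu^2$ in (\ref{abar}) is replaced by $\rho\nu\mu$.
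\end{remark}

\begin{proof}[Proof of Theorem~\ref{T2}]
(i) From some index $k_0$ on, we have $\alpha_k\le\bar\alpha$ and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\mu/8$. The point $x^{k_0}$ takes finitely many values, so $\E R^{k_0}<\infty$. Apply Theorem~\ref{T1} starting from $k_0$. The initial term is $o(\alpha_k)$. By Lemma~\ref{L3}, the square bracket in (\ref{main}) is at most $4\rho^2\alpha_k/\mu+8\alpha_k/L_F$.

(ii) We have $T_K\ge m\alpha_1$, $\alpha_{2m}\le8/(\mu m)$ and $\alpha_K\le8/(L_Fm)$. The increments of $1/\alpha_k$ are at most $\mu/8$ up to the index $2m$, and at most $L_F/8$ throughout. Lemma~\ref{L3} gives
\[
S_K(\mu)\le S_{2m}(\mu)+m\alpha_{2m}^2\le\frac{96}{\mu^2m},\qquad S_K(L_F/2)\le\frac{64}{L_F^2m}\le\frac{64\rho^2}{\mu^2m}.
\]
Substitute these bounds into (\ref{main}).
\end{proof}

\subsection{Constructing the losses for the lower bound}

Each local model has two coordinates. The first has to move down a gentle slope, and the second carries the noise. When the second coordinate leaves a narrow strip, it switches on a periodic potential that obstructs the first. The PL condition survives, since outside the strip the gradient in the second coordinate is large. Randomly switched periodic potentials are familiar from the physics of Brownian motors \cite{Reimann}.

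Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Fix a $C^\infty$ function $\omega$ on $\R^2$ that has compact support in $(0,\infty)\times\R$ and equals $1$ near $[\frac12,2]\times[-1,1]$. Let $\epsilon_0=2^{-10}$. We will choose a small absolute constant $\delta\le\frac14$ first, and $c_2$ afterwards. Define $U,w>0$ by
\begin{equation}\label{Uw}
2n\mu U^2=\Delta,\qquad 8\mu U=\epsilon_0\delta\ell w .
\end{equation}
Since $\mu\le c_2\ell$, we may assume $U\ge1000w$ and $\mu\le\ell/16$. We use two choices of a function $\phi$ on $\R^2$:
\begin{enumerate}
\item[(A)] $\phi\equiv v_0$, where $v_0>0$ satisfies $n\nu^2v_0^2=pq\sigma^2$ (used only if $\sigma>0$);
\item[(B)] $\phi(u,v)=v_0\,\omega(u/U,v/U)$, where $v_0=\delta\rho U$.
\end{enumerate}
For scalars $u,v$, put $y=v-\phi(u,v)$ and
\[
W(u,y)=\delta\ell w^2\chi\Big(\frac yw\Big)\sin\frac uw,\qquad
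h(u,v)=2\mu u^2+\frac12\Big(\nu+\frac\ell2\Big)y^2-\frac\nu2v^2+W(u,y).
\]
Write $x_i=(u_i,(-1)^iv_i)$ and define $f_i(x_i)=n\,h(u_i,v_i)$. The initial point is given by $u_i=U$ and $v_i=v_0$ for all $i$.

\begin{lemma}\label{L4}
For a sufficiently small absolute $\delta$, these losses satisfy Assumption~\ref{A1}. The minimizer of $F$ is unique, $R^1=\Delta$, and $R(x)\ge\frac32\mu\sum_iu_i^2$. Moreover, $\sigma_m=\sigma$ in case (A) and $\sigma_m=0$ in case (B).
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $\chi$ and $\omega$. In both cases
\begin{gather*}
\|\nabla\phi\|\le C\delta\rho,\qquad\|\nabla^2\phi\|\le C\delta\rho/U,\\
|W|\le\delta\ell y^2,\qquad\|\nabla W\|\le C\delta\ell\min\{w,|y|\},\qquad\|\nabla^2W\|\le C\delta\ell .
\end{gather*}

\emph{Smoothness.} We have
\[
h=2\mu u^2+\frac\ell4v^2+\Big(\nu+\frac\ell2\Big)\Big(\frac{\phi^2}2-v\phi\Big)+W(u,v-\phi).
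\]
The third term is affine in case (A). In case (B), its Hessian has norm at most $C\delta\rho L_F=C\delta\ell$, since $|v|,|\phi|\le CU$ on the support of $\phi$. The Hessian of the last term has norm at most $C\delta\ell$, since $w\le U$. Hence $\|\nabla^2h\|\le\ell/2+C\delta\ell\le\ell$.

\emph{PL condition.} Let $\mathbf u,\mathbf v,\mathbf y,\boldsymbol\phi\in\R^n$ collect the values on the $n$ machines. Let $P_0$ be the orthogonal projection on $\R^n$ that subtracts the mean. Let $\Pi$ be the orthogonal projection onto the span of $((-1)^i)_{i=1}^n$. The penalty equals $\frac\nu2(\|P_0\mathbf u\|^2+\|\mathbf v\|^2-\|\Pi\mathbf v\|^2)$. Therefore
\[
F=2\mu\|\mathbf u\|^2+\frac\nu2\|P_0\mathbf u\|^2+\frac12\Big(\nu+\frac\ell2\Big)\|\mathbf y\|^2-\frac\nu2\|\Pi\mathbf v\|^2+\sum_iW(u_i,y_i).
\]
We compare $F$ with the quadratic form
\[
Q(\mathbf u,\mathbf y)=2\mu\|\mathbf u\|^2+\frac\nu2\|P_0\mathbf u\|^2+\frac12\Big(\nu+\frac\ell2\Big)\|\mathbf y\|^2-\frac\nu2\|\Pi\mathbf y\|^2 .
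\]
This form satisfies
\[
Q\ge2\mu\|\mathbf u\|^2+\frac\nu2\|P_0\mathbf u\|^2+\frac\ell4\|\mathbf y\|^2,\qquad
\|\nabla Q\|^2\ge8\mu Q,\qquad\|\nabla Q\|\ge\max\Big\{\nu\|P_0\mathbf u\|,\frac\ell2\|\mathbf y\|\Big\}.
\]
The identity $\|P_0\mathbf z\|^2=\frac1{2n}\sum_{i,j}(z_i-z_j)^2$ and the Lipschitz bound on $\phi$ give $\|P_0\boldsymbol\phi\|\le C\delta\rho(\|P_0\mathbf u\|+\|P_0\mathbf v\|)$. Substitute $\mathbf v=\mathbf y+\boldsymbol\phi$ and absorb the resulting multiple of $\|P_0\boldsymbol\phi\|$. Since $n$ is even, $\Pi=\Pi P_0$, and so
\[
\|\Pi\boldsymbol\phi\|\le C\delta\rho\big(\|P_0\mathbf u\|+\|\mathbf y\|\big).
\]
Take $\nabla F$ with respect to $(\mathbf u,\mathbf v)$ and $\nabla Q$ with respect to $(\mathbf u,\mathbf y)$. Their difference consists of $(0,-\nu\Pi\boldsymbol\phi)$, the terms $-(\nu+\ell/2)y_i\nabla\phi(u_i,v_i)$, and the derivatives of the terms $W(u_i,y_i)$. Using $\rho\nu\le\min\{\ell,\nu\}$, we find
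\begin{align*}
\|\nabla F-\nabla Q\|&\le\nu\|\Pi\boldsymbol\phi\|+C\delta\ell\|\mathbf y\|\le C\delta\|\nabla Q\|,\\
|F-Q|&\le\frac\nu2\|\Pi\boldsymbol\phi\|\big(2\|\mathbf y\|+\|\Pi\boldsymbol\phi\|\big)+\delta\ell\|\mathbf y\|^2\le C\delta Q .
\end{align*}
Choose $\delta$ so that $C\delta\le\frac14$ for all the constants above. Then $\frac34Q\le F\le\frac54Q$ and $\|\nabla F\|^2\ge\frac92\mu Q\ge2\mu F$.

Thus $F\ge\frac32\mu\|\mathbf u\|^2$, and $F$ vanishes exactly when $\mathbf u=\mathbf y=0$. This means $v_i=v_0$ for all $i$ in case (A), and $\mathbf v=0$ in case (B). The values of $\sigma_m$ follow. At the initial point $\mathbf y$, $P_0\mathbf u$ and $\Pi\mathbf v$ vanish, so $R^1=2n\mu U^2=\Delta$.
\end{proof}

By symmetry, all machines have the same pair $(u_i,v_i)$ at each iteration. From now on $(u_k,v_k)$ denotes this common pair at iteration $k$. Put
\[
g=\nu v_0,\qquad s^2=\frac{g^2}{pq},\qquad y_k=v_k-v_0 .
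\]
As long as $\phi$ equals $v_0$ near $(u_k,v_k)$, the iteration (\ref{alg}) reads
\begin{equation}\label{model}
\begin{aligned}
u_{k+1}&=u_k-(1-\xi_k)a_k\big[4\mu u_k+\delta\ell w\,\chi(y_k/w)\cos(u_k/w)\big],\\
y_{k+1}&=y_k+(1-\xi_k)a_k\big[g-\tfrac\ell2y_k-\partial_yW(u_k,y_k)\big]-\xi_kb_k\big[g+\nu y_k\big],
\end{aligned}
\end{equation}
with $u_1=U$ and $y_1=0$. By our choice of $\delta$, we have $|\partial_yW|\le\ell w$.

\subsection{Deriving the lower bound}

We study the process defined by (\ref{model}) for all $k$, and return to L2GDV at the end. Let $\mathcal F_j$ be generated by $\xi_1,\dots,\xi_{j-1}$. For a set $J$ of indices, write $\alpha(J)=\sum_{i\in J}\alpha_i$. Put $c_0=10^{-7}$.

The next lemma shows that $y_k$ is rarely in the strip. It adapts the chain argument of Erd\H{o}s \cite{Erdos} for the Littlewood--Offord problem, using Lubell's random chains \cite{Lubell}.

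\begin{lemma}\label{L5}
Let $t>0$ and $J_0\subset J=\{j,\dots,k-1\}$ satisfy $\alpha(J_0)\ge t$, $\alpha(J)\le4t$ and
\begin{equation}\label{window}
L_Ft\le c_0,\qquad\max_{i\in J}\alpha_i\le c_0pq\,t,\qquad|J_0|w^2\le c_0s^2t^2 .
\end{equation}
Then $\Pr(|y_k|\le2w\mid\mathcal F_j)\le1/32$.
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $\mathcal F_j$. By (\ref{window}), $|J_0|\ge1/(c_0pq)$, so $w\le c_0gt\le c_0^2g/L_F$. Also $a_i\ell\le1$ and $b_i\nu\le1$ on $J$.

Let $S=\{i\in J:\xi_i=0\}$. Call $S$ \emph{typical} if $\sum_{i\in S}a_i$ and $\sum_{i\in J\setminus S}b_i$ are both at most $1/(20L_F)$. Each sum has mean at most $4t$. By Markov's inequality, $S$ is atypical with probability at most $160c_0$. Any set lying between two typical sets is typical.

Let $z_i=z_i(S)$ solve the second recursion in (\ref{model}) with $W$ deleted and $z_j=y_j$. For typical $S$ we have $|y_k-z_k|\le\ell w\sum_{i\in S}a_i\le w$. It therefore suffices to bound the probability $\pi_0$ of the family
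\[
\mathcal A=\{S\text{ typical}:\ |z_k(S)|\le3w\},
\]
which we may assume to be nonempty.

\emph{Monotonicity.} Let $S$ be typical and $M=\max_i|z_i|$. Summing the increments shows that any two of the $z_i$ differ by at most $(g/L_F+M)/10$. Hence
\[
M\le\frac{10}9\min_i|z_i|+\frac g{9L_F}.
\]
For a member of $\mathcal A$, this gives $|z_j|\le0.15\,g/L_F$. Since $z_j$ does not depend on $S$, the same inequality gives $M\le g/(2L_F)$ for every typical $S$.

Suppose that $i\notin S$ and that $S$ and $S\cup\{i\}$ are typical. Their trajectories agree up to the index $i$. At the index $i+1$ they differ by
\[
a_i\Big(g-\frac\ell2z_i\Big)+b_i(g+\nu z_i)\ge\frac{\alpha_ig}{2pq}.
\]
The later steps multiply this difference by factors $1-a_r\ell/2$ or $1-b_r\nu$, whose product is at least $19/20$. Thus $z_k(S\cup\{i\})-z_k(S)\ge\alpha_ig/(3pq)$. Consequently,
\begin{equation}\label{chain}
S\subset S',\quad S,S'\in\mathcal A\qquad\Longrightarrow\qquad\alpha(S'\setminus S)\le18pqw/g .
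\end{equation}

\emph{Counting along chains.} For $\beta>0$ let $J_\beta=\{i\in J_0:\alpha_i\ge\beta\}$ and $N_\beta=|J_\beta|$. Suppose that $N_\beta\ge1$, and condition on the variables $\xi_i$ with $i\notin J_\beta$. We can generate $S\cap J_\beta$ by choosing a uniformly random maximal chain of subsets of $J_\beta$, and then taking its member of an independent $\mathrm{Binomial}(N_\beta,q)$ size. By (\ref{chain}), at most $1+18pqw/(g\beta)$ members of the chain lead to $\mathcal A$. By Fourier inversion, each binomial probability is at most
\[
\frac1{2\pi}\int_{-\pi}^\pi\big(1-2pq(1-\cos\vartheta)\big)^{N_\beta/2}d\vartheta\le\frac1{2\pi}\int_\R e^{-2pqN_\beta\vartheta^2/\pi^2}d\vartheta\le\frac1{\sqrt{pqN_\beta}} .
\]
It follows that, for every $\beta>0$,
\[
\pi_0^2N_\beta\le\frac2{pq}+\frac{648w^2}{s^2\beta^2}.
\]
Now $\int_0^{c_0pqt}N_\beta\,d\beta=\alpha(J_0)\ge t$, and the range $\beta\le t/(2|J_0|)$ contributes at most $t/2$. Integrating over the remaining range gives
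\[
\frac{\pi_0^2t}2\le2c_0t+\frac{1296|J_0|w^2}{s^2t}\le1298c_0t .
\]
Hence $\pi_0+160c_0\le\sqrt{2596c_0}+160c_0<1/32$.
\end{proof}

Let $\tau=1/\ell$. Under (\ref{cap}) with small $c_2$, we have $a_k\ell\le1$ and $b_k\nu\le1$. Split $\{1,\dots,K\}$ into consecutive blocks $B$ with $\tau\le\alpha(B)\le2\tau$, except that the last block may have $\alpha(B)<\tau$. For a set $I$ of indices, define
\[
Y(I)=\sum_{k\in I}(1-\xi_k)a_k,\qquad Z(I)=\sum_{k\in I}(1-\xi_k)a_k\mathbf 1_{\{|y_k|>2w\}} .
\]
Then $\E Y(I)=\alpha(I)$ and $\operatorname{Var}Y(I)\le\alpha(I)\max_{k\in I}a_k$. Call a block \emph{good} if $Y(B)\le4\tau$ and $Z(B)\ge\tau/128$, and \emph{bad} otherwise.

\begin{lemma}\label{L6}
If (\ref{cap}) holds with a sufficiently small absolute $c_2$, then
\[
\sum_B\Pr(B\text{ is bad})^{1/2}\le3+\frac{16\,\ell L_Fw^2K}{c_0^2s^2}.
\]
\end{lemma}

\begin{proof}
A last block with $\alpha(B)<\tau$ contributes at most $1$. For any other block, let $\hat\alpha=\alpha_{k_B}$ be its largest step size, where $k_B\in B$. Put
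\[
m_0=\frac{L_F\tau}{4c_0},\qquad m_1=\frac{c_0pq\tau}{4\hat\alpha},\qquad m_2=\frac{c_0s^2\tau^2}{32|B|w^2}.
\]
We have $m_0\ge64$. For small $c_2$, (\ref{cap}) gives $m_1\ge\max\{2m_0,128\log(k_B+1)\}$. We claim that
\begin{equation}\label{bad}
\Pr(B\text{ is bad})^{1/2}\le\frac2{(k_B+1)^2}+\frac{2m_0}{m_2}.
\end{equation}
Summing (\ref{bad}) over the blocks proves the lemma.

The claim is trivial if $m_2<2m_0$. Otherwise let $m=\lfloor\min\{m_1,m_2\}\rfloor$ and $t=\tau/(4m)$. Then $m\ge\frac12\min\{m_1,m_2\}\ge m_0$ and $\hat\alpha\le t$. So $B$ contains $2m$ consecutive intervals of indices, each with total step size in $[t,2t]$. Group them into $m$ consecutive pairs $(J_0,I)$. At least $m/2$ of the pairs satisfy $|J_0|\le2|B|/m$.

Fix such a pair and let $j=\min J_0$. The inequalities $m\ge m_0$, $m\le m_1$ and $m\le m_2$ give the three conditions in (\ref{window}). Lemma~\ref{L5} therefore applies to each $k\in I$. Since $\xi_k$ is independent of $\mathcal F_k$,
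\[
\E[Y(I)-Z(I)\mid\mathcal F_j]\le\alpha(I)/32\le t/16 .
\]
By Markov's inequality, $Y(I)-Z(I)>t/4$ has conditional probability at most $1/4$. By Chebyshev's inequality, $Y(I)<t/2$ has conditional probability at most $8c_0$. Thus $\Pr(Z(I)\ge t/4\mid\mathcal F_j)\ge1/2$.

The number of pairs with $Z(I)\ge t/4$ consequently dominates a $\mathrm{Binomial}(\lceil m/2\rceil,\frac12)$ variable. By Hoeffding's inequality, it is at least $m/8$ except with probability $e^{-m/16}$. When it is at least $m/8$, we have $Z(B)\ge mt/32=\tau/128$.

Next, $qY(B)/\hat\alpha$ is a sum of independent variables with values in $[0,1]$. Its exponential moment is at most $\exp\{2(e-1)q\tau/\hat\alpha\}$. Hence $\Pr(Y(B)>4\tau)\le e^{-q\tau/(2\hat\alpha)}\le e^{-m}$. Altogether,
\[
\Pr(B\text{ is bad})^{1/2}\le2e^{-m/32}\le2e^{-m_1/64}+2e^{-m_2/64}\le\frac2{(k_B+1)^2}+\frac{128}{m_2},
\]
which gives (\ref{bad}).
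\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $k_*$ be the first index at which the process (\ref{model}) has $u_k<U/2$.

\emph{Step 1: the process is L2GDV up to $k_*$.} While $0\le u_k\le2U$, (\ref{Uw}) gives $0\le4\mu u_k\le\epsilon_0\delta\ell w$, and hence $|u_{k+1}-u_k|\le w$. The interval $[U,2U]$ contains an interval of length $\pi w$ on which $\cos(u/w)\ge0$. The process cannot jump over this interval and cannot move upward from inside it. So $U/2\le u_k\le2U$ for $k<k_*$.

A local step replaces $v_k$ by a convex combination of $v_k$ and $v_0+2(g-\partial_yW)/\ell$. An averaging step multiplies $v_k$ by $1-b_k\nu\in[0,1]$. Therefore $|v_k|\le2v_0/\rho+2w$, which is at most $U$ in case (B). In both cases, $\phi$ equals $v_0$ near $(u_k,v_k)$ for $k<k_*$. Thus (\ref{model}) describes L2GDV up to the index $k_*$.

\emph{Step 2: progress requires bad blocks.} Call a connected component of $\{u:\cos(u/w)\le-\frac12\}$ a barrier. Each barrier has length $2\pi w/3>2w$. The number $N$ of barriers inside $(U/2,U)$ is at least $U/(4\pi w)-2\ge U/(20w)$.

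Suppose that $k_*\le K+1$. The process then crosses all $N$ barriers downward, with steps of length at most $w$. For each barrier there is thus an interval of indices $\{k_1,\dots,k_2-1\}\subset\{1,\dots,K\}$ on which $u_k$ lies in that barrier, with $u_{k_1}-u_{k_2}\ge w$. These $N$ intervals are disjoint. On each of them,
\[
u_k-u_{k+1}\le\delta\ell wX_k,\qquad X_k:=(1-\xi_k)a_k\Big(\epsilon_0-\frac12\chi(y_k/w)\Big).
\]
So the sum of $X_k$ over each interval is at least $1/(\delta\ell)\ge\tau$.

The sum of $X_k$ over a whole good block is at most $4\epsilon_0\tau-\tau/256=0$. Over part of a good block it is at most $4\epsilon_0\tau$, and each interval meets at most two blocks partially. Adding over the intervals gives
\[
N\tau\le8\epsilon_0N\tau+\epsilon_0\sum_{B\text{ bad}}Y(B).
\]
In particular, $\sum_{B\text{ bad}}Y(B)\ge3N\tau$.

\emph{Step 3: the probability of progress.} We have $\E Y(B)^2\le9\tau^2$. Markov's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{L6} give
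\[
\Pr(k_*\le K+1)\le\frac1N\sum_B\Pr(B\text{ is bad})^{1/2}\le\frac{20w}U\Big(3+\frac{16\,\ell L_Fw^2K}{c_0^2s^2}\Big)\le0.06+\frac{C'K}{K_0},
\]
where $K_0=\rho^2L_Fs^2/(\mu^3U^2)$. The last step uses (\ref{Uw}), and $C'$ is absolute. In the two cases,
\[
K_0=\frac{2\rho^2L_F\sigma^2}{\mu^2\Delta}\quad\text{in (A)},\qquad K_0=\frac{\delta^2\rho^4\nu^2L_F}{pq\,\mu^3}\quad\text{in (B)}.
\]
Use (A) if the third entry of the maximum in the theorem is the largest, and (B) if the second is. For small $c_2$ we get $\Pr(k_*\le K+1)\le\frac12$. On the complementary event, Lemma~\ref{L4} gives $R^{K+1}\ge\frac38n\mu U^2=\frac3{16}\Delta$. Hence $\E R^{K+1}\ge\frac3{32}\Delta\ge\Delta/12$.

If the first entry is the largest, take instead $f_i(x_i)=\frac{n\mu}2\|x_i\|^2$ and a point $x^1\in\ker P$ with $R^1=\Delta$. Then $\sigma_m=0$ and $\E x^{K+1}=\prod_{k\le K}(1-\mu\alpha_k)x^1$. By (\ref{cap}), $\mu T_K\le2c_2^2\le\frac12$. Jensen's inequality gives $\E R^{K+1}\ge\Delta/4$.
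\end{proof}

\begin{remark}\label{rem:fixed}
Fix $n,d,L,\lambda,p,\mu$ as in Theorem~\ref{T3} and a step size $\alpha$. Suppose that an estimate
\[
\E R^{k+1}\le Ce^{-\mu\alpha k}R^1+M\sigma_m^2,\qquad C\ge1,
\]
holds for all $k$, all initial points and all losses satisfying Assumption~\ref{A1}. Let $K=\lceil\log(24C)/(\mu\alpha)\rceil$, and suppose that $\alpha$ satisfies (\ref{cap}) for this $K$, as every sufficiently small $\alpha$ does.

Theorem~\ref{T3} with $\Delta=c_2\rho^2L_F\sigma^2/(\mu^2K)$ gives $M\ge c_2\rho^2L_F/(24\mu^2K)$. For fixed $C$, this is of order $\alpha\rho^2L_F/\mu$. With $\sigma=0$, the theorem forces $\alpha=O\big(pq\mu^2/(\rho^4\nu^2L_F)\big)$.

Finally, take case (A) with $W=0$ and start at the minimizer. Then $\E y_k=0$, and (\ref{model}) gives $\E y_{k+1}^2\ge(1-\alpha(2\nu+\ell))\E y_k^2+\alpha^2s^2$. Since $R^k=\frac n4(2\nu+\ell)y_k^2$ and $\sigma_m^2=ns^2$, we get $M\ge\alpha/4$. Both parts of the variance term in (\ref{fixed}) are therefore needed.
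\end{remark}

\subsection{Necessary and sufficient condition for the convergence}

\begin{proof}[Proof of Theorem~\ref{T4}]
\emph{Sufficiency.} Apply Theorem~\ref{T1} from a large index $k_0$. Since $\sum_k\alpha_k=\infty$, the initial term tends to zero. Lemma~\ref{L3} gives
\[
\limsup_{k\to\infty}\E R^k\le4C_1\sigma_m^2\Big(1+\frac{\rho^2L_F}\mu\Big)\sup_{k\ge k_0}\alpha_k .
\]
Let $k_0\to\infty$.

\emph{Necessity.} Assume that $\E R^k\to0$. Let $r_-$ and $r_+$ be the infimum and supremum of $\|Px\|$ on $\mathcal X^*$. Then $0<r_-\le r_+<\infty$, and $r_-=r_+$ in case (a). By (\ref{QG}), $\operatorname{dist}(x^k,\mathcal X^*)\to0$ in probability.

Fix $m\in\mathbb N$. The event $\xi_k=\dots=\xi_{k+m-1}=1$ has probability $p^m$, and on it
\[
\|Px^{k+m}\|=\|Px^k\|\prod_{j=k}^{k+m-1}(1-b_j\nu).
\]
For every $\varepsilon>0$ and all large $k$, this event meets the event that both $x^k$ and $x^{k+m}$ are within $\varepsilon$ of $\mathcal X^*$. Hence
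\[
\liminf_{k\to\infty}\prod_{j=k}^{k+m-1}(1-b_j\nu)\ge\frac{r_-}{r_+}.
\]
In case (a), take $m=1$. In case (b), $\lim_kb_k$ exists, and we let $m\to\infty$. In both cases we obtain $\alpha_k\to0$.

Suppose now that $\sum_k\alpha_k<\infty$. Since $G$ grows at most linearly, all trajectories lie in one bounded set. So $x^k$ converges uniformly in $\xi\in\{0,1\}^{\mathbb N}$ to a continuous function $x^\infty(\xi)$, and $\E R(x^\infty)=0$. Every cylinder set has positive probability. It follows that $x^\infty(\xi)\in\mathcal X^*$ for \emph{every} $\xi$.

In case (b), the sequence $\xi=(1,1,\dots)$ gives $Px^\infty=Px^1=0$, which contradicts $r_->0$.

In case (a), $\langle\nabla f(x^k),Px^k\rangle\to-\nu r_+^2$ uniformly in $\xi$. Choose $k$ so large that this inner product is negative for every $\xi$ and $b_j\nu\le\frac12$ for all $j\ge k$. Fix $\xi_1,\dots,\xi_{k-1}$. The choice $\xi_k=0$ gives $\|Px^{k+1}\|>\|Px^k\|$, while $\xi_k=1$ gives $\|Px^{k+1}\|\le\|Px^k\|$. Continue both sequences with $\xi_j=1$ for all $j>k$. This multiplies both norms by the same number $\prod_{j>k}(1-b_j\nu)>0$. We obtain two minimizers with different values of $\|Px\|$, which contradicts $r_-=r_+$.
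\end{proof}

\section{Proof of Results in the Convex Situation}\label{appB}

Under convexity the two time scales can be separated by a weighted norm, in which the deviations from the mean receive the weight $\rho$.

\begin{proof}[Proof of Theorem~\ref{T5}]
Put $r=x-x^*$, $y=Pr$, $D=\nabla f(x)-\nabla f(x^*)$ and $g=\nu Px^*=-\nabla f(x^*)$. Then $\|g\|^2=pq\sigma_m^2$. Strong convexity and the co-coercivity of $\nabla f$ give
\[
\langle D,r\rangle\ge\max\{\mu\|r\|^2,\ \|D\|^2/\ell\}.
\]
A local step gives $r^+=r+a(g-D)$, and an averaging step gives $r^+=r-b(g+\nu y)$. Let $H=\|y\|^2$ and $V=\|r-y\|^2+\rho H$. Expanding as in Lemma~\ref{L1} and using $b\nu\le\frac18$, we get
\begin{align}
\E\|r^+-y^+\|^2&=\|r-y\|^2-2\alpha\langle D,r-y\rangle+\alpha a\|(I-P)D\|^2,\nonumber\\
\E H^+&\le\Big(1-\frac74\nu\alpha\Big)H-2\alpha\langle D,y\rangle+2\alpha a\|PD\|^2+2\alpha^2\sigma_m^2 .\label{Hconvex}
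\end{align}
Since $2a\le1/(4\ell)$, it follows that
\[
\E V^+\le V+\alpha\Big[-2\langle D,r\rangle+2(1-\rho)\langle D,y\rangle+\frac{\|D\|^2}{4\ell}-\frac74\rho\nu H\Big]+2\rho\alpha^2\sigma_m^2 .
\]
The identity $(1-\rho)\ell=\rho\nu$ gives $2(1-\rho)\langle D,y\rangle\le\frac2{3\ell}\|D\|^2+\frac32\rho\nu H$. The square bracket is therefore at most $-\langle D,r\rangle\le-\mu V$. Thus
\begin{equation}\label{Vconvex}
\E V^+\le(1-\mu\alpha)V+2\rho\alpha^2\sigma_m^2 .
\end{equation}

If $\nu\le20\ell$, then $V\le\|r\|^2\le21V$, and the estimate follows by iterating (\ref{Vconvex}). If $\nu>20\ell$, then
\[
-2\langle D,y\rangle+2a\|D\|^2\le\frac\nu4H+\frac{\|D\|^2}{2\ell}\le\frac\nu4H+\frac\ell2(V+H).
\]
So (\ref{Hconvex}) gives $\E H^+\le(1-\nu\alpha)H+\frac12\nu\alpha V+2\alpha^2\sigma_m^2$. The estimate now follows from Lemma~\ref{L2}, because $\max\{V,H\}\le\|r\|^2\le V+H$ and $\nu\ge L_F/2$.

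For a fixed step size, Lemma~\ref{L3} and $1/L_F\le\rho/\mu$ give $\rho S_k(\mu)+S_k(L_F/2)\le6\rho\alpha/\mu$.
\end{proof}

\end{document}
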